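# How Much Oracle Headroom Is Real?

Claude

*Autonomous unpublished manuscript*

# Minimax Rates, up to Logarithms, for Valuing Per-Query Compute Allocation from Native and Truncated Rollouts

## Abstract

The case for per-query compute allocation often rests on a hindsight oracle, which picks the best of $K$ budgets on each of $n$ queries after seeing $m$ graded replicates. Part of its advantage is decoding luck. We determine how accurately any estimator can recover the value of an allocator that knows each query's success probabilities. For binary scores and cost penalties in $[0,1/2]$, the minimax error is

$$n^{-1/2}+\big[m\,(1+\ell/\sqrt K)\big]^{-1/2},$$

up to factors polylogarithmic in $K+\ell$. If every budget is run independently, $\ell=\min\{\log n,\,m\sqrt K\}$. If the scores come from truncating one trace, and are unbiased but arbitrarily dependent, $\ell=\min\{\log n,\,m\}$. Thus, with fewer than $e^{\sqrt K}$ queries, bias correction gains at most logarithmic factors in the worst case. With unlimited queries, independent runs leave error $\Theta(\min\{1,(\log K)/m\})$. Truncation leaves $\min\{m^{-1/2},K^{1/4}/m\}$ up to logarithms, even when it is perfectly faithful.

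## 1 Introduction

Before building an allocator, one wants to know how much there is to win. Anonymous (2027) measure this with five budgets and two replicates. Their hindsight oracle saves 11–64% of tokens at matched quality, while none of their learned policies saves any. Better policies might close that gap. The gap might also be noise that no policy can predict.

Data of this shape cannot always decide. Take five budgets, two independent runs of each, and no cost penalty. Let the last budget succeed with probability $2/3$ on every query. Draw the other four success probabilities independently for each query, in one of two ways.

| Population | Success probability | True headroom | Expected hindsight gap |
|---|---|---|---|
| A | $0$ or $2/3$, with weights $1/4$ and $3/4$ | 0 points | 27.8 points |
| B | $1/3$ or $1$, with weights $3/4$ and $1/4$ | 22.8 points | 27.8 points |

Both distributions have mean $1/2$ and second moment $1/3$, so the recorded scores have the same law. Allocation is worthless in A and valuable in B, and more queries will never tell them apart.

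We ask how fast this ambiguity disappears as replicates are added. We also ask whether the answer changes when all budgets are scored by truncating one trace. Anonymous (2027) test whether a truncated score can replace a native one at a given budget. We grant that it can, and show that sharing a trace across budgets still has a price.

**The paper has three main results.** All concern binary scores and cost penalties in $[0,1/2]$.

1. **The minimax error for all $n$, $m$ and $K$** (§4). We determine it for both designs, up to logarithms. A polynomial gain over the hindsight oracle begins at about $e^{\sqrt K}$ queries.
2. **A regime where the hindsight oracle is optimal** (§4). If $\log n\le K^{1/4}$, its worst-case error is within a constant factor of the best possible. With arbitrarily dependent truncated scores and $K\ge m^4$, this holds for every $n$.
3. **The price of sharing a trace** (§5). With unlimited queries and $m\ge\sqrt K$, arbitrary dependence across budgets multiplies the error by $K^{1/4}$, up to logarithms. The price is at most polylogarithmic if each trace changes correctness a bounded number of times.

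**What is not claimed.** The results are worst-case statements and do not show that any reported gap is spurious. The hindsight oracle remains an upper bound in expectation. Truncation also remains cheaper in tokens on fine linear ladders (§5).

## 2 Related Work

**Allocation and its evaluation.** Damani et al. (2024) learn per-query budgets. Liao et al. (2025) and Qi et al. (2025) score several budgets from one trace, and Anonymous (2027) study the bias of those scores. Recent statistical work treats test-time scaling curves (Sarkar & Baichoo, 2026), replication for benchmark scores (Cheng et al., 2026), and the two sample sizes in ensembling (Zhang & Amini, 2026). Our target is an average of per-query maxima. Its plug-in bias is the optimizer's curse (Smith & Winkler, 2006). Giles & Goda (2019) estimate such quantities by multilevel Monte Carlo, which replicates a few queries very heavily.

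**Populations of coins.** The closest results concern one coin per query. The distribution of its bias can be learned to Wasserstein error $1/m$ from enough queries (Tian et al., 2017), and to error $1/\sqrt{m\log n}$ over a range of larger $m$ (Vinayak et al., 2019). These are the shapes our rates take for bounded $K$. What is new is the dependence on $K$ and the difference between the designs. Like that work, we use polynomial approximation and moment matching (Lepski et al., 1999; Cai & Low, 2011).

**Borrowed techniques.** The OR of $K$ bits has approximate degree $\Theta(\sqrt K)$ (Linial & Nisan, 1990; Nisan & Szegedy, 1994). Our lower bound composes an outer and an inner moment-matching measure, as Sherstov (2013) and Bun & Thaler (2013) do for the AND-OR tree. It also uses a signed de Finetti representation (see Janson et al., 2016). Our upper bound expands an outer polynomial and approximates each term to exponential accuracy, a strategy from Sherstov (2018). It extrapolates to a larger sample in the spirit of Orlitsky et al. (2016). Proposition 4 adapts the Fourier argument behind quantum mean estimation (van Apeldoorn, 2021; Cornelissen et al., 2022).

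## 3 Setup

**Ladder and scores.** There are $K\ge2$ budgets with known penalties $\lambda c_k\in[0,1/2]$. One replicate of a query gives a score vector $Y\in\{0,1\}^K$. A query is described by the law $\mu$ of $Y$, with success probabilities $q_k=\mathbb E_\mu Y_k$. A *population* $\Pi$ is a distribution over such laws. We draw $n\ge2$ independent queries from $\Pi$ and observe $m\ge1$ independent replicates of each.

**Two designs.** In the *native* design each budget has its own rollout, so $\mu$ is a product measure. In the *truncated* design the coordinates of $Y$ grade prefixes of one trace, and $\mu$ may be any law. Truncation is perfectly faithful in this model, since $Y_k$ has the native mean $q_k$.

**Target and risk.** The *oracle value* is

$$V(\Pi)=\mathbb E_{\mu\sim\Pi}\max_k\,(q_k-\lambda c_k).$$

It is the expected utility of the best allocator that knows $q$ and chooses before generating. For either design, define

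$$\mathcal R(n,m,K)=\inf_{\widehat V}\sup_\Pi\,\mathbb E\,|\widehat V-V(\Pi)|.$$

Estimators may be randomized, and $n=\infty$ denotes the decreasing limit. *Headroom* is $V$ minus the value of the best fixed budget. The latter can be estimated within $\sqrt{\log(2K)/(2n)}$, so the minimax risks for headroom and for $V$ differ by at most that amount.

**The hindsight oracle.** This estimator averages $\max_k(\bar Y_k-\lambda c_k)$ over queries, where $\bar Y$ is the mean of a query's replicates. By the sub-Gaussian maximal inequality, its risk in either design is at most

$$\frac1{2\sqrt n}+\min\Big\{1,\sqrt{\frac{\log K}{2m}}\Big\}.\tag{1}$$

Logarithms are natural. The letters $c,C$ and the symbol $\asymp$ refer to positive universal constants.

## 4 How Accurately Can the Oracle Value Be Measured?

Define

$$\ell=\begin{cases}\min\{\log n,\ m\sqrt K\}&\text{native},\\ \min\{\log n,\ m\}&\text{truncated},\end{cases}\qquad\quad \varepsilon_\star=\frac1{\sqrt{m\,(1+\ell/\sqrt K)}}.$$

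**Theorem 1** (Minimax error). *In the setting of §3, for both designs and all $n,m,K$,*

$$c\Big(\frac1{\sqrt n}+\frac{\varepsilon_\star}{\log^2K}\Big)\ \le\ \mathcal R(n,m,K)\ \le\ C\Big(\frac1{\sqrt n}+\varepsilon_\star\log^3(K+\ell)\Big).$$

For $m\ge\sqrt K$, the order of $\varepsilon_\star$ is as follows.

| Number of queries | Native | Truncated |
|---|---|---|
| $\log n\le\sqrt K$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $\sqrt K\le\log n\le m$ | $K^{1/4}/\sqrt{m\log n}$ | $K^{1/4}/\sqrt{m\log n}$ |
| $m\le\log n\le m\sqrt K$ | $K^{1/4}/\sqrt{m\log n}$ | $K^{1/4}/m$ |
| $\log n\ge m\sqrt K$ | $1/m$ | $K^{1/4}/m$ |

**When no bias correction helps.** One might hope to use a nearly unbiased but noisy statistic on each query, and then average the noise away. On fine ladders this does not even remove the logarithm in (1).

**Theorem 2** (Optimality of the hindsight oracle). *In the setting of §3, for either design, if $\ell\le K^{1/4}$ then*

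$$\mathcal R(n,m,K)\asymp\frac1{\sqrt n}+\min\Big\{1,\sqrt{\frac{\log K}m}\Big\}.$$

In this regime the bootstrap, the jackknife and held-out selection can improve the worst-case error by at most a constant factor.

## 5 What Independent Rollouts Buy

**Theorem 3** (Unlimited queries). *In the setting of §3:*

*(a) For the native design, $\mathcal R(\infty,m,K)\asymp\min\{1,(\log K)/m\}$.*

*(b) For the truncated design, with $e_\star=\min\{m^{-1/2},K^{1/4}/m\}$,*

$$c\,e_\star/\log^2K\le\mathcal R(\infty,m,K)\le C\,e_\star\log^3(K+m).$$

*If $K\ge m^4$, then $\mathcal R(\infty,m,K)\asymp\min\{1,\sqrt{(\log K)/m}\}$.*

*Each lower bound is witnessed by two populations whose data have exactly the same law.*

At $K=m^4$ the native error is of order $(\log m)/m$, and the truncated error is its square root. Since the two data laws are identical, the lower bounds also cover adaptive experiments that draw at most $m$ replicates from any one query.

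**Token cost.** Up to logarithms, error $\varepsilon$ takes $1/\varepsilon$ native replicates per query, or $\min\{\varepsilon^{-2},K^{1/4}/\varepsilon\}$ truncated ones. On a linear ladder a native replicate costs $(K+1)/2$ times as many budgeted tokens. For $\varepsilon\le K^{-1/4}$, truncation therefore saves a factor of about $K^{3/4}$ per query, where counting tokens alone suggests $K$.

**Reversals cause the loss.** Anonymous (2027) observe answers that turn from right to wrong as the budget grows. Say that $Y$ has a *flip* at $k$ if $Y_k\ne Y_{k+1}$.

**Proposition 4** (Few flips). *Restrict the truncated design to traces with at most $s$ flips, where $2\le s\le K$. Its risk with unlimited queries lies between*

$$\frac c{\log^2s}\min\Big\{\frac1{\sqrt m},\frac{s^{1/4}}m\Big\}\qquad\text{and}\qquad\frac{C\sqrt s\,\log^3(Km)}m.$$

## 6 Where the Exponents Come From

This section gives the ideas. The proofs are in Appendices A–C.

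**The threshold $e^{\sqrt K}$.** A maximum exceeds a threshold when at least one coordinate does. Whether some budget is unusually good can be hidden from all interactions of fewer than about $\sqrt K$ budgets. Within one budget, an advantage of about $1/\sqrt{mt}$ can be hidden up to statistical distance $e^{-t}$. Composing the two gives distance $e^{-ct\sqrt K}$.

**The floor under truncation.** If two populations give data laws within $e^{-Cm}$, a small fraction of queries with dependent scores can cancel the remaining difference. Only the truncated design allows such queries. This is why its error stops improving at $\log n\approx m$.

**The matching estimator.** We imitate the hindsight oracle of a larger experiment with $M$ replicates. Its value is nearly a sum of terms that each involve about $\sqrt K$ budgets. Each term can be approximated to the required accuracy from about $(M\sqrt K)^{1/2}$ replicates, whatever the dependence. So $m$ replicates imitate $M\approx m^2/\sqrt K$, and the bias is about $K^{1/4}/m$.

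## 7 Limitations

**Constants and logarithms.** Theorem 1 leaves a polylogarithmic gap, and the constants are poor. The separation between designs is asymptotic in $K$. For five budgets, the example in §1 is more informative. **Flips.** Proposition 4 leaves a gap between $s^{1/4}$ and $s^{1/2}$. **Scope.** Smoothness or margin assumptions on the population could give faster rates. Allocators that inspect a partial trace or call a verifier can exceed $V$. We ran no experiments.

## 8 Conclusion

In the worst case, the accuracy of a headroom estimate is limited by the replicates per query, and adding queries relaxes that limit only logarithmically. Truncated scores can be faithful at every budget and still carry less information about headroom than native ones. A study that reports an oracle gap should therefore report its replication depth and, if it truncates, how often its traces flip.

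## A Tools

For a signed measure, $\|\cdot\|$ is its total absolute mass, and superscripts $\pm$ denote its positive and negative parts. $T_D$ is the Chebyshev polynomial of degree $D$.

**Removing the penalties.** Independently replace each score, with probability $1/2$, by a Bernoulli$(\beta_k)$ draw. This preserves both designs and sends $q_k$ to $(q_k+\beta_k)/2$. With $\beta_k=2\lambda c_k$, an unpenalized value $V$ becomes a penalized value $V/2$. With $\beta_k=1-\lambda c_k$, a penalized value $V$ becomes an unpenalized value $(V+1)/2$. The two risks are therefore within a factor of two. Except in §C.4, we set $\lambda=0$ and write $\phi(\mu)=\max_kq_k$.

**Lemma 5** (Polarization). *Let $\Omega$ be finite and let $\mu$ range over laws on $\Omega$.*

*(a) A polynomial $F(\mu)$ of degree at most $d$ with $|F|\le B$ has an unbiased estimator from $d$ samples that is bounded by $6^dB$.*

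*(b) A permutation-invariant signed measure $\Delta$ on $\Omega^d$ equals $\int\mu^{\otimes d}\,d\sigma(\mu)$ for some finitely supported $\sigma$ with $\|\sigma\|\le6^d\|\Delta\|$.*

*Proof.* For $y\in\Omega^d$ and nonempty $S\subseteq[d]$, let $\mu_S$ be the empirical law of $(y_i)_{i\in S}$. By inclusion–exclusion, the symmetrization of $\delta_y$ is

$$\frac1{d!}\sum_S(-1)^{d-|S|}|S|^d\,\mu_S^{\otimes d}.$$

The coefficients have total absolute mass at most $(2e)^d\le6^d$. Summing against $\Delta(y)$ proves (b). For (a), homogenize $F$ to write $F(\mu)=\int g\,d\mu^{\otimes d}$ with $g$ symmetric. Integrating $g$ against the display bounds $|g(y)|$. □

**Lemma 6** (Extrapolation). *For $0<\alpha<1$ and $D\ge1$, let $\tau=T_D\big(\frac{1+\alpha}{1-\alpha}\big)$. Then $\tau\ge\frac12e^{2D\sqrt\alpha}$, and $\tau\le9^{D\sqrt\alpha}$ if $\alpha\le1/4$. There is a finitely supported signed measure $\rho$ on $[\alpha,1]$ with $\|\rho\|=\tau$ and $\int f\,d\rho=f(0)$ for all polynomials of degree at most $D$.*

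*Proof.* We have $\tau=\cosh(2D\operatorname{artanh}\sqrt\alpha)$. The bounds follow from $\operatorname{artanh}x\ge x$ and, on $[0,1/2]$, $\operatorname{artanh}x\le x\log3$. Let $\rho$ carry the Lagrange weights for evaluating at $0$ from the $D+1$ extreme points of $T_D$, rescaled to $[\alpha,1]$. The weights alternate in sign, as do the values of $T_D$. Their absolute values therefore sum to $\tau$. □

In particular, $\alpha=1/(4D^2)$ gives $\|\rho\|\le3$.

**Lemma 7** (Jackson kernel). *For $d\ge1$ there is a real, even trigonometric polynomial $A$ of degree at most $d/2$ such that $A^2$ is a density with respect to the uniform law on $[-\pi,\pi]$, and $2K$ draws from it satisfy $\mathbb E\max_i|\theta_i|\le C(\log K)/d$.*

*Proof.* Put $r=\lceil\log K\rceil+1$ and $h=2\lfloor d/(2r)\rfloor+1\ge d/(2r)$. Take $A\propto f^r$, where $f(\theta)=\sin(h\theta/2)/(h\sin(\theta/2))$. We have $|f|\le\min\{1,\pi/(h|\theta|)\}$, and $f\ge2/\pi$ for $|\theta|\le\pi/h$. Integration gives $\mathbb E|\theta|^r\le(C/h)^r$. Hence $\mathbb E\max_i|\theta_i|\le(2K)^{1/r}C/h$. □

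## B Proofs of the Lower Bounds

The term $c/\sqrt n$ is the usual bound for a Bernoulli mean, obtained from queries that are always right or always wrong. The other terms use the following two lemmas.

**Lemma 8** (Two populations). *Let $\Psi$ be a finitely supported signed measure on product laws, with total mass zero and $\|\Psi\|\le4$. Put $\gamma=|\int\phi\,d\Psi|$ and $\Delta=\int\mu^{\otimes m}d\Psi$.*

*(a) If $\|\Delta\|\le1/n$, then $\mathcal R\ge\gamma/16$ in both designs.*

*(b) If $\|\Delta\|\le6^{-m}\gamma/2$, then $\mathcal R\ge\gamma/16$ in the truncated design for every $n$, witnessed by identical data laws.*

*Proof.* (a) Complete $\Psi^+/4$ and $\Psi^-/4$ to populations by adding the same mass at one product law. Their values differ by $\gamma/4$, and their data laws have total variation distance at most $n\|\Delta\|/8$. Le Cam's two-point bound gives risk at least $(\gamma/8)(7/8)$.

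(b) Lemma 5(b) represents $\Delta$ by a measure $\sigma$ on arbitrary laws, with total mass zero and $\|\sigma\|\le\gamma/2$. Then $\Psi-\sigma$ has norm at most $6$, value gap at least $\gamma/2$, and no difference in data laws. Repeat the construction in (a). □

**Lemma 9** (A hidden advantage). *Let $L\ge32$ and $t\ge100L$ be integers, and let $1/(tL)\le\epsilon\le L/(1000t)$. There are a point $x_0$ and a finitely supported signed measure $\sigma$ on $[-1,1]$ that annihilates polynomials of degree at most $t$, such that, with $x_1=x_0+\epsilon$,*

$$\sigma(\{x_1\})=1,\qquad\|\sigma\|\le4e^{28\sqrt{\epsilon tL}}\le4e^L,\qquad\int_{x\ne x_1}(x-x_0)_+\,d|\sigma|\le\epsilon e^{-L}.$$

*Proof. Step 1: a symmetric measure.* Put $a=40L/t\le0.4$ and $x_0=-a$. The map $y=(x^2-x_1^2)/(1-x_1^2)$ sends $\pm x_1$ to $0$. It sends $\{a\le|x|\le1\}$ onto $[\alpha,1]$, where $\alpha\le\min\{4a\epsilon,1/4\}$.

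Take $\rho$ from Lemma 6 with $D=t$. Form $\sigma_0$ by placing the weight of each atom of $\delta_0-\rho$ at both of its preimages. It annihilates odd polynomials by symmetry, and even polynomials of degree at most $2t$ by construction. Also

$$\|\sigma_0\|\le4\cdot9^{2t\sqrt{a\epsilon}}\le4e^{28\sqrt{\epsilon tL}}.$$

*Step 2: suppressing the positive atoms.* Let $h$ be the largest odd integer at most $t/L$, and set

$$f(x)=\Big(\frac{\sin(h\arcsin z)}{hz}\Big)^L,\qquad z=\frac{x-x_1}2.$$

This is a polynomial of degree at most $t$, with $f(x_1)=1$ and $|f|\le\min\{1,(h|z|)^{-L}\}$. So $\sigma=f\sigma_0$ annihilates degree $t$ and has the first two displayed properties.

Only positive atoms contribute to the last integral. At those atoms $z\ge a/2$, so $hz\ge19$ and $x-x_0\le3z$. Thus

$$(x-x_0)|f(x)|\le(3/h)19^{1-L}\le4\epsilon L^219^{1-L}.$$

Multiplying by $\|\sigma_0\|\le4e^L$ gives at most $\epsilon e^{-L}$ for $L\ge32$. □

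### B.1 A family of native populations

Fix $L=32+\lceil\log K\rceil$ and $N=K-1$. Take $\sigma$ from Lemma 9 and a number $W\ge\|\sigma\|$. Complete $\sigma^+/W$ and $\sigma^-/W$ to probability measures $\nu_1$ and $\nu_0$ by adding mass at $x_0$. Put $r=\frac18\min\{1,\sqrt{t/m}\}$.

For $p\in[0,1]$, the population $\Pi_p$ has $q_k=\frac12+rX_k$. Here $X_K=x_0$, and $X_1,\dots,X_N$ are independent draws from $(1-p)\nu_0+p\nu_1$. Each equals $x_1$ with probability $p/W$. Bounding the contribution of all other atoms by their sum gives

$$V(\Pi_p)=\tfrac12+rx_0+r\epsilon\big[1-(1-p/W)^N+e(p)\big],\qquad0\le e(p)\le Ne^{-L}/W.\tag2$$

Let $P_i$ be the law of one budget's $m$ scores under $\nu_i$. Code the scores as signs $\xi_1,\dots,\xi_m$. Given $X=x$, their density with respect to the uniform law is $\prod_i(1+2rx\xi_i)$. Moments up to order $t$ cancel, so $P_1=P_0$ if $t\ge m$. Otherwise, Cauchy–Schwarz and orthogonality give

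$$\|P_1-P_0\|^2\le\sum_{j>t}\binom mj(4r^2)^j\le\sum_{j>t}(e/16)^j\le4^{-t}.\tag3$$

### B.2 Lower bound of Theorem 1

*Step 1: parameters.* Put $u=1+\ell/\sqrt K\le2m$ and $t=\lceil C_1Lu\rceil$, where $C_1\ge100$ is a large constant. Take $\epsilon=1/(tL)$, $W=4e^{28}$ and $D=\lfloor\sqrt{N/(8W)}\rfloor$. Then $D+1\ge c\sqrt K$.

If $D\ge1$, take $\rho$ from Lemma 6 with $\alpha=1/(4D^2)$. If $D=0$, take $\rho=\delta_1$. Set $\Psi=\Pi_0-\int\Pi_p\,d\rho(p)$, which has total mass zero and norm at most $4$.

*Step 2: the values differ.* If $D\ge1$, then $(1-p/W)^N\le e^{-2}$ on the support of $\rho$. So (2) gives $\gamma\ge r\epsilon(1-3e^{-2}-4e^{-32})\ge r\epsilon/2$. If $D=0$, it gives $\gamma\ge r\epsilon/(2W)$. In both cases, using $u\le2m$,

$$\gamma\ge\frac cL\min\Big\{\frac1t,\frac1{\sqrt{mt}}\Big\}\ge\frac{c\,\varepsilon_\star}{C_1L^2}.$$

*Step 3: the data are close.* Under $\Pi_p$, the first $N$ budgets have data law $(P_0+p(P_1-P_0))^{\otimes N}$. The last budget is independent of them, with a law that does not depend on $p$. By (3), the coefficient of $p^j$ has norm at most $(K2^{-t})^j\le2^{-tj/2}$. The terms with $j\le D$ cancel, so

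$$\|\Delta\|\le4\sum_{j>D}2^{-tj/2}\le e^{-ct\sqrt K},$$

with $c$ independent of $C_1$.

*Step 4: the three cases.* Note that $t\sqrt K\ge C_1\ell$, and take $C_1$ large.

- If $\ell=\log n$, then $\|\Delta\|\le1/n$, and Lemma 8(a) applies.
- If the design is native and $\ell=m\sqrt K$, then $t\ge m$ and $\Delta=0$. Lemma 8(a) applies for every $n$.
- If the design is truncated and $\ell=m$, then $\gamma\ge c/(t^2\sqrt m)$ and $\|\Delta\|\le e^{-ct/2}e^{-cC_1m/2}\le6^{-m}\gamma/2$. Lemma 8(b) applies. □

### B.3 Proof of Theorem 2

The upper bound is (1). For $K$ below any fixed constant, the lower bound follows from §B.2, since $\varepsilon_\star\ge(2m)^{-1/2}$. So assume $K$ is large, and put

$$\epsilon=\min\Big\{\frac14,\frac16\sqrt{\frac{\log K}m}\Big\},\qquad D=\lceil K^{1/4}\rceil,\qquad\beta=\frac{8D^2}K.$$

Now let $\Pi_p$ give each budget, independently, success probability $\frac12+\epsilon$ with probability $\beta p$, and $\frac12$ otherwise. Take $\rho$ from Lemma 6 with $\alpha=1/(4D^2)$, and set $\Psi=\Pi_0-\int\Pi_p\,d\rho$. Since $V(\Pi_p)=\frac12+\epsilon-\epsilon(1-\beta p)^K$, we have $\gamma\ge\epsilon(1-3e^{-2})\ge\epsilon/2$.

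Let $P_0$ and $P_1$ be the laws of $m$ tosses with means $\frac12$ and $\frac12+\epsilon$. Their chi-square divergence is $\chi^2\le e^{4m\epsilon^2}\le K^{1/9}$. In the data density relative to $P_0^{\otimes K}$, the coefficient of $p^j$ is a sum of $\binom Kj$ orthogonal terms, each of $L^2$ norm $(\beta\chi)^j$. For $j>D$, its norm is therefore at most

$$\big(\beta\chi\sqrt{eK/j}\big)^j\le\big(14D^{3/2}K^{-4/9}\big)^j\le K^{-j/20}.$$

Hence $\|\Delta\|\le K^{-D/20}$ for large $K$.

If $\log n\le K^{1/4}$, this is at most $1/n$. Otherwise the design is truncated and $m\le K^{1/4}$. Then it is at most $6^{-m}\gamma/2$, because $\gamma\ge1/(12\sqrt m)$. Apply Lemma 8. □

### B.4 Lower bound of Theorem 3(a)

In §B.1, take $t=\max\{m,100L\}$, $\epsilon=L/(1000t)$ and $W=4e^L$. Then $r=1/8$ and $c\le N/W\le1$, and $\Pi_0,\Pi_1$ have identical data laws. By (2), their values differ by at least

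$$r\epsilon\,(N/W)\big(\tfrac12-e^{-L}\big)\ge c\min\{1,(\log K)/m\}.\qquad\square$$

## C Proofs of the Upper Bounds

We first build statistics of $d$ replicates with small bias, and then control their variance. Given $d\ge1$, put $j=\lceil\sqrt K\log(2d)\rceil$ and

$$\Gamma(x)=1-T_j\Big(\frac{K+1-2x}{K-1}\Big)\Big/T_j\Big(\frac{K+1}{K-1}\Big).$$

Then $\Gamma(0)=0$, and Lemma 6 gives $|\Gamma-1|\le1/d$ on $[1,K]$.

### C.1 Native scores

**Lemma 10.** *In the native design there is a statistic $g$ of $d$ replicates with $|\mathbb Eg-\phi(\mu)|\le C(\log K)/d$ and $|g|\le\exp(Cj(d+\log K))$.*

*Proof.* Write $q_k=(1+\cos x_k)/2$. Set $\tilde q_k=(1+\cos(x_k+\theta_k))/2$, with independent $\theta_k$ from Lemma 7. The probability $\Pr(\tilde q_k>u)$ is an even trigonometric polynomial in $x_k$ of degree at most $d$. It is therefore a polynomial $h_u(q_k)$ of degree at most $d$. The function

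$$F(q)=\mathbb E\int_0^1\Gamma\big(\#\{k:\tilde q_k>u\}\big)\,du$$

is within $1/d$ of $\mathbb E\max_k\tilde q_k$, hence within $C(\log K)/d$ of $\max_kq_k$.

Write $\Gamma(x)=\sum_{i\le j}\gamma_i\binom xi$. The coefficients are finite differences of $\Gamma$ at $0$, so $|\gamma_i|\le2^{i+1}$ for $i\le K$. We obtain

$$F(q)=\int_0^1\sum_{S\subseteq[K],\,|S|\le j}\gamma_{|S|}\prod_{k\in S}h_u(q_k)\,du.$$

Replace each $h_u(q_k)$ by its unbiased estimator from Lemma 5(a), which is bounded by $6^d$. The result is unbiased for $F$ by independence across budgets. It is bounded by $\sum_{i\le j}2^{i+1}K^i6^{di}$. □

Taking $d=m$ and averaging over queries proves the upper bound of Theorem 3(a).

### C.2 Truncated scores

**Lemma 11** (Imitating a larger sample). *Let $M\ge2$ and $\max\{1,\log M\}\le J\le M$. For any real function $x$ on a finite set, the map $\mu\mapsto\exp\big(M\,\mathbb E_\mu(e^{ix}-1)\big)$ is uniformly within $e^{-J}$ of a complex polynomial of degree at most $C\sqrt{MJ}\log M$.*

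*Proof. Step 1: splitting by scale.* Let $S=\lceil\frac12\log_2M\rceil$. Let $\mathcal Z$ consist of

$$-2,\qquad\pm i2^{-S},\qquad\pm i2^{-h}-4^{-h}/4\quad(0\le h<S).$$

We claim that $e^{ix}-1=\sum_{\zeta\in\mathcal Z}w_\zeta(x)\zeta$ with all weights in $[0,1]$.

Put $y=\sin x$. If $2^{-h-1}<|y|\le2^{-h}$ with $h<S$, give weight $2^h|y|$ to the element at scale $h$ with the sign of $y$. Its real contribution has size $2^{-h}|y|/4\le y^2/2\le1-\cos x$. If $|y|\le2^{-S}$, use $\pm i2^{-S}$ instead. In both cases the remainder is real and lies in $[-2,0]$, so the element $-2$ absorbs it.

The map is therefore $\prod_\zeta\exp(M\zeta\bar w_\zeta)$, where $\bar w_\zeta=\mathbb E_\mu w_\zeta\in[0,1]$ is linear in $\mu$. Every factor has modulus at most one.

*Step 2: approximating one factor.* Put $\kappa=\sqrt{J/M}\le1$. The Bernstein ellipse of $[0,1]$ with parameter $e^\kappa$ consists of the points $w=\sin^2((\theta+i\kappa)/2)$. Each has the form $(a+ib)^2$ with $|a|\le2$ and $|b|\le\kappa$. For $\zeta=i\beta-\beta^2/4$ with $|\beta|\le1$,

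$$\operatorname{Re}(\zeta w)=-2ab\beta-\beta^2a^2/4+\beta^2b^2/4\le5b^2.$$

For $\zeta=-2$ the real part is at most $2b^2$. For $\zeta=\pm i2^{-S}$ it is at most $4\kappa/\sqrt M\le4\kappa^2$. Thus $|e^{M\zeta w}|\le e^{5J}$ on and inside the ellipse.

A function that is analytic and bounded by $B$ there has a degree-$D$ approximation on $[0,1]$ with error at most $2Be^{-\kappa D}/(e^\kappa-1)$ (Trefethen, 2013, Theorem 8.2). With $D=\lceil CJ/\kappa\rceil$, this error is at most $e^{-J}/(2|\mathcal Z|)$. Multiply the $|\mathcal Z|=2S+3$ approximations. □

**Lemma 12.** *Let $d\ge2$ and $\Lambda=\log(Kd)$. In the truncated design there is a statistic $g$ of $d$ replicates with $|\mathbb Eg-\phi(\mu)|\le CK^{1/4}\Lambda^{5/2}/d$ and $|g|\le2\cdot6^d$.*

*Proof.* We may assume the stated error is at most one, since otherwise $g=0$ works. By Lemma 5(a), it suffices to find a polynomial of degree at most $d$ with this error. Put

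$$J=C_2\sqrt K\Lambda^2,\qquad M=\big\lfloor c_2d^2/(J\Lambda^2)\big\rfloor,$$

with $C_2$ large and $c_2$ small. If $M\le d$, use the expectation of the hindsight oracle on $d$ replicates. Its error is at most $\sqrt{\log K/(M+1)}$, which suffices. Otherwise $J<d<M\le d^2$.

*Step 1: a larger experiment.* Let $Z$ be the sum of a Poisson$(M)$ number of independent score vectors. For $z\in\{0,\dots,2M-1\}^K$, define

$$G(z)=\frac1M\sum_{u=1}^M\Gamma\big(\#\{k:z_k\ge u\}\big),$$

and extend $G$ periodically. We have $|G|\le2$. On the original box, $G$ is within $1/d$ of $\min\{1,\max_kz_k/M\}$.

By Chebyshev's inequality, $Z$ leaves the box with probability at most $1/M$. Each $Z_k$ is Poisson$(Mq_k)$, and $M\ge\log K$. Bernstein's inequality and a union bound give

$$|\mathbb EG(Z)-\phi(\mu)|\le C\sqrt{(\log K)/M}+1/d.\tag4$$

*Step 2: few frequencies.* Since $\Gamma$ has degree $j$, the function $G$ is a sum of functions of at most $j$ coordinates. Its Fourier series on $\mathbb Z_{2M}^K$ therefore has at most $(2KM)^j$ nonzero coefficients, each of modulus at most $2$. By the compound Poisson formula,

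$$\mathbb EG(Z)=\sum_\omega\widehat G(\omega)\exp\big(M\,\mathbb E_\mu(e^{i\omega\cdot Y}-1)\big).$$

*Step 3: lowering the degree.* Apply Lemma 11 to each term and take the real part. The added error is at most $2(2KM)^je^{-J}\le1/d$ for large $C_2$. The degree is at most $C\sqrt{MJ}\log M\le d$ for small $c_2$. Substituting $M$ in (4) gives the stated error. □

### C.3 Upper bound of Theorem 1

**Lemma 13** (Batching). *Fix a design. Suppose a statistic $g$ of $d\le m/4$ replicates has bias at most $\eta$ for every $\mu$ in that design, and $|g|\le B$ with $B\ge1$. Then*

$$\mathcal R(n,m,K)\le\frac1{\sqrt n}+C\sqrt{\frac{d\log(Kd)}m}\,\Big(\eta+\frac1d+\frac B{\sqrt n}\Big).$$

*Proof.* From each query's replicates, form $d+1$ disjoint batches of size $b=\lfloor m/(d+1)\rfloor\ge m/(4d)$. Call their means $\bar Y^{(0)},\dots,\bar Y^{(d)}$. Put $\theta=\max_k\bar Y^{(0)}_k$ and $w=2\sqrt{\log(Kd)/b}$.

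For $i\ge1$, let $U^{(i)}_k$ be $\bar Y^{(i)}_k$ clipped to $[\theta-w,\theta+w]$. Draw new scores independently with success probabilities $\frac12+(U^{(i)}_k-\theta)/(2w)$. Given batch $0$, these are $d$ independent replicates from one law in the same design. Apply $g$ to them and report $\theta+w(2g-1)$. Its conditional mean is within $2w\eta$ of $\max_k\mathbb E[U^{(1)}_k\mid\text{batch }0]$.

Put $\xi_i=\|\bar Y^{(i)}-q\|_\infty$ and $R=(\xi_0+\xi_1-w)_+$. Since $|\theta-\phi|\le\xi_0$, every $k$ satisfies

$$U^{(1)}_k\le\phi+(\bar Y^{(1)}_k-q_k)+R.$$

An optimal $k$ also satisfies $U^{(1)}_k\ge\bar Y^{(1)}_k-R$. The bias is therefore at most $2w\eta+\mathbb ER$. By Hoeffding's inequality,

$$\mathbb ER\le4K\int_{w/2}^\infty e^{-2bx^2}dx\le w/d.$$

The reported value has standard deviation at most $\frac12+3wB$. Average it over the $n$ queries. □

To finish, put $\Lambda=\log(K+\ell)$ and $u=\ell/\sqrt K$. If $u\le C_3\Lambda^2$ for a large constant $C_3$, then (1) already gives the upper bound. Assume otherwise.

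*Truncated design.* Use Lemma 12 with $d=\lfloor\ell/8\rfloor$. Since $\sqrt n\ge e^{4d}$, we have $B/\sqrt n\le1/d$. Lemma 13 gives

$$\mathcal R\le n^{-1/2}+C\Lambda^3K^{1/4}/\sqrt{m\ell}\le n^{-1/2}+C\Lambda^3\varepsilon_\star.$$

*Native design.* Use Lemma 10 with $d=\lfloor c_3u/\Lambda\rfloor$. Choose $c_3$ small and then $C_3$ large, so that $\log K\le d\le m/4$ and $\log B\le C\sqrt K\Lambda d\le\ell/4$. Then $B/\sqrt n\le e^{-\ell/4}\le4/d$. Lemma 13 gives $\mathcal R\le n^{-1/2}+C\Lambda^2\varepsilon_\star$. □

Theorem 3(b) is the case $n=\infty$ of Theorems 1 and 2. Its lower bounds come from Lemma 8(b), so the data laws are identical.

### C.4 Proof of Proposition 4

*Lower bound.* Apply Theorem 3(b) to the first $s$ budgets, and let all others always fail. The traces then have at most $s$ flips. Under the transformation of Appendix A, the first $s$ utilities are nonnegative, so the other budgets do not affect $V$.

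*Upper bound, Step 1: sparse coordinates.* Put $Y_0=0$. For each dyadic interval $I=(u,v]\subseteq(0,K]$ with integer endpoints, let $z_I=Y_v-Y_u$. There are at most $2K$ such intervals, and at most $Cs\log K$ of the $z_I$ are nonzero. Each $Y_k$ is a sum of at most $C\log K$ of them.

Hence $\max_k(q_k-\lambda c_k)=\Phi(\bar z)$, where $\bar z=\mathbb E_\mu z$ and $\Phi$ is $C\log K$-Lipschitz in the supremum norm. Composing each coordinate with $\arcsin\circ\sin$ and clipping the output, we may take $\Phi$ to be $2\pi$-periodic with $|\Phi|\le1$.

*Step 2: smoothing.* Let $\mathbf A(x)=\sum_\omega\alpha_\omega e^{i\omega\cdot x}$ be the product, over all intervals, of the kernel in Lemma 7, with $d\le m$. With the uniform law on the torus,

$$\Big|\int\Phi(x)\,|\mathbf A(x-\bar z)|^2dx-\Phi(\bar z)\Big|\le C(\log^2K)/d.$$

*Step 3: lowering the degree.* Under the probability weights $|\alpha_\omega|^2$, the coordinates of $\omega$ are independent, symmetric and bounded by $d$. Put $T=Cd\sqrt s\log(Km)$. Let $\tau_\omega(\mu)$ be the $\mu$-expectation of $\omega\cdot z$ clipped to $[-T,T]$, which is linear in $\mu$. Hoeffding's inequality for each fixed $z$, followed by Jensen's inequality, gives

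$$\sum_\omega|\alpha_\omega|^2\,|\tau_\omega-\omega\cdot\bar z|^2\le m^{-2}.$$

In $\mathbf A(x-\bar z)$, replace each $e^{-i\omega\cdot\bar z}$ by the Taylor polynomial of $e^{-i\tau_\omega}$ of degree $\lceil8T\rceil$, whose error is at most $1/m$. By Parseval's identity the function changes by at most $2/m$ in $L^2$. The integral therefore changes by at most $8/m$, and becomes a real polynomial in $\mu$ of degree at most $2\lceil8T\rceil$.

Choose $d=\lfloor cm/(\sqrt s\log(Km))\rfloor$, so that this degree is at most $m$. If $d=0$, the claimed bound is trivial. Otherwise Lemma 5(a) gives a bounded statistic with bias at most $C\sqrt s\log^3(Km)/m$. Average it over queries and let $n\to\infty$. □
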